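# How much does the error structure help in model testing? Minimax exponents in location-scale regression with arbitrary design when $d>4s$

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider tests for the form of the regression function in the model $Y=m(X)+\sigma(X)\varepsilon$, where $\varepsilon$ is independent of $X$ and has bounded fourth moment. The distribution of $X$ on $[0,1]^d$ is arbitrary and unknown, $m$ and $\sigma$ lie in known Hölder balls of orders $s$ and $\beta$, and $d>4s$. For null models with a finite entropy integral we prove that the minimax $L^2$ separation rate is $n^{-\kappa}$ up to logarithmic factors, where
$$
\kappa=\min\Big\{\frac{2s\,(d+(s-1)_+)}{d\,(d+4s+2(s-1)_+)},\ \max\Big\{\frac{3s}{2d+4s},\ \frac{2}{2+d/s+d/\beta}\Big\}\Big\}.
$$
For $s>1/2$ this covers additive, partially linear and single index null models. A constant or sufficiently smooth variance function improves the rate by a power of $n$, and the gain is achieved by comparing residual variances. For $s>1$, even a constant variance does not restore the classical exponent $2s/(4s+d)$.

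**Key words:** Additive model, Goodness-of-fit, Heteroscedasticity, Minimax testing, Nonparametric regression, Unknown design.

# 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent observations from the model
$$
Y=m(X)+\sigma(X)\varepsilon, \tag{1.1}
$$
where $X$ is $d$-dimensional and the standardized error $\varepsilon$ is independent of $X$. We want to test whether $m$ belongs to a given class $\mathcal M_0$, for instance the additive functions. Neumeyer and Van Keilegom (2008), following Van Keilegom, González-Manteiga and Sánchez Sellero (2008), compare the residual distribution under the null model with a nonparametric estimate of the error distribution. Their argument for this approach is that it suffers less than smoothing tests from a large dimension. The evidence concerns local alternatives in a fixed direction. This leaves open whether the error structure in (1.1) can improve power uniformly over alternatives, and by how much.

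The classical uniform separation rate for $s$-smooth alternatives is $n^{-2s/(4s+d)}$ [Ingster (1993)]. For regression with a regular design and $s>d/4$ see Guerre and Lavergne (2002), Ingster and Sapatinas (2009) and Comminges and Dalalyan (2013). Abramovich, De Feis and Sapatinas (2009) treat additivity in white noise. Kankanala and Zinde-Walsh (2022) derive the limit distribution and local power of a kernel test under possibly singular designs. For $d>4s$, the related problem of estimating a constant variance is studied by Shen, Gao, Witten and Han (2020), Aronow and Lopatto (2026) and Dobriban, Mukherjee, Robins and Wang (2026), under conditions on the design density.

In this paper we answer the question for $d>4s$, with no condition on the design. We find the minimax exponent for every smoothness of $\sigma$, including the homoscedastic case. Although $\sigma$ does not appear in the hypothesis, its smoothness changes the exponent. Moreover, against homoscedastic alternatives, a test that compares residual variances beats by a power of $n$ every test that keeps its level under rough heteroscedasticity.

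Several ingredients have earlier sources. Our statistics combine products of neighbouring residuals, as in Zheng (1996), with differences of variance estimators, as in Dette (1999). Close pairs inside larger polynomial blocks appear in the two 2026 papers above. Hiding a signal behind heavy atoms, which produces the exponent $3s/(2d+4s)$, comes from closeness testing of discrete distributions [Batu et al. (2013), Chan et al. (2014)]. So does the splitting of heavy cells [Diakonikolas and Kane (2016)]. We use moment matching as in Wang, Brown, Cai and Levine (2008), and a volume argument similar to that of Dunagan and Vempala (2004).

Section 2 states the main results, Section 3 constructs the test, and Section 4 treats additivity and related hypotheses. The proofs of the theorems are collected in the Appendix.

# 2 The optimal rate of testing

Let $\mathcal H(s,L)$ be the class of functions on $[0,1]^d$ whose partial derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $L$, those of highest order being Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $L$. Fix $L\ge3$. We use the following conditions.

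- **(C1)** $X$ has an arbitrary distribution $P$ on $[0,1]^d$.
- **(C2)** $m\in\mathcal H(s,L)$, where $0<s<d/4$.
- **(C3)** $\sigma$ is positive and belongs to $\mathcal H(\beta,L)$, where $\beta>0$. The value $\beta=\infty$ means that $\sigma$ is a constant in $(0,L]$.
- **(C4)** $\varepsilon$ is independent of $X$, with $E\varepsilon=0$, $E\varepsilon^2=1$ and $E\varepsilon^4\le L$.
- **(C5)** $0\in\mathcal M_0\subset\mathcal H(s,L)$, and the covering numbers of $\mathcal M_0$ satisfy $\int_0^1\sqrt{\log N(t,\mathcal M_0,\|\cdot\|_\infty)}\,dt<\infty$.

Among the laws satisfying (C1)–(C4), let $\mathcal P_0(\beta)$ be those with $m\in\mathcal M_0$. Let $\mathcal P_1(\beta,\rho)$ be those with $\inf_{g\in\mathcal M_0}\|m-g\|_{L^2(P)}\ge\rho$. The minimax risk of testing is
$$
\mathcal R_n(\mathcal P_0,\mathcal P_1)=\inf_\Psi\Big\{\sup_{\mathcal P_0}E\Psi+\sup_{\mathcal P_1}E(1-\Psi)\Big\},
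$$
where $\Psi$ runs over all randomized tests. Put $s'=(s-1)_+$ and
$$
\kappa_0=\frac{3s}{2d+4s},\qquad \kappa_\infty=\frac{2s(d+s')}{d(d+4s+2s')},\qquad \bar\kappa=\frac{2}{2+d/s+d/\beta},
$$
$$
\kappa=\min\{\kappa_\infty,\max\{\kappa_0,\bar\kappa\}\}.
$$

**Theorem 2.1** *Assume (C1)–(C5). There is a constant $C$ such that, as $n\to\infty$,*

*(i) $\mathcal R_n\big(\mathcal P_0(\beta),\mathcal P_1(\beta,n^{-\kappa}(\log n)^{C})\big)\to0$;*

*(ii) $\mathcal R_n\big(\mathcal P_0(\beta),\mathcal P_1(\beta,n^{-\kappa}(\log n)^{-C})\big)\to1$.*

**Theorem 2.2** *Assume (C1)–(C5) and $\beta\le3sd/(d+2s)$. There is a constant $C$ such that*
$$
\mathcal R_n\big(\mathcal P_0(\beta),\mathcal P_1(\infty,n^{-\kappa_0}(\log n)^{-C})\big)\to1 .
$$

The numbers $\kappa_0$, $\kappa_\infty$ and $2s/(4s+d)$ are the values of
$$
\frac sd+\Big(1-\frac{4s}d\Big)\frac sD\qquad\text{at}\quad D=2d+4s,\quad d+4s+2s',\quad d+4s. \tag{2.1}
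$$
Hence
$$
\frac sd<\kappa_0<\kappa_\infty\le \frac{2s}{4s+d}<\frac14,
$$
and $\kappa_\infty$ equals the classical exponent only for $s\le1$. The exponent $\kappa$ equals $\kappa_0$ for $\beta\le3sd/(d+2s)$. It then increases with $\beta$, and reaches the homoscedastic value $\kappa_\infty$ at a finite $\beta$.

Theorem 2.2 gives the price of robustness to heteroscedasticity. A test that keeps its level for all $\sigma$ as smooth as $m$ cannot improve on $\kappa_0$, even against homoscedastic alternatives.

The theorems concern the worst case over designs, and the least favourable designs are far from uniform. The test below depends on $s$, $\beta$ and $L$. It is built to attain the exponent, and we make no claim about logarithmic factors or small samples.

# 3 Construction of the test

Products of neighbouring residuals detect a lack of fit unless the design supplies too many uninformative close pairs. Where close pairs are abundant, we can verify that the null model fits at those pairs. Their squared residuals then estimate $\sigma^2$, and a lack of fit nearby appears as excess residual variance. The test divides the covariate space according to which of these situations occurs, and at which scale.

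We write $A\lesssim B$ for $A\le CB$, and $A\preceq B$ for $A\le(\log n)^CB$, for all large $n$. Constants depend only on $d,s,\beta,L,\mathcal M_0$. If $\beta=\infty$, we use the test for a finite $\beta$ with $\kappa=\kappa_\infty$.

**Subsamples.** Attach independent uniform variables $U_i,U_i'$ on $[0,1)$ to each observation, and put $Z_i=(X_i,U_i,U_i')$. Functions and sets of $x$ are also regarded as functions and sets of $z$. Let $\tau=\lceil(\log n)^3\rceil$. Form $\tau$ subsamples with independent Poisson sizes of mean $n/(2\tau)$. The probability that more than $n$ observations are needed tends to zero.

We may therefore treat the subsamples as independent Poisson processes in which $Z$ has intensity measure $\lambda=(n/2\tau)\,\mathrm{law}(Z)$. Two of them, $\mathcal D$ and $\mathcal D'$, are reserved for Step 4. Steps 1 and 3 use the covariates of $O(\log^2n)$ others.

**Trimming.** Let $\mathcal V$ be the space of polynomials in $x$ of degree at most $\max(s,\beta)$, and let $J=\dim\mathcal V$. Write $\|q\|$ for the supremum norm on $[0,1]^d$, and put
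$$
\|q\|_G=\max\{\sup\nolimits_G|q|,\ \|q\|/(2n)\}.
$$
Fix a $1/8$-net $\mathcal Q$ in the ball $\{q\in\mathcal V:\|q\|\le n\}$ with $O(n^J)$ elements. A *cap* of a set $G$ is a set $G\cap\{|q|>1/2\}$, where $q\in\mathcal Q$ and $\sup_G|q|\ge3/4$.

Suppose that each set is assigned a count. To *trim* $G$, delete a cap with count at most $3\tau$ from the current set, and repeat until there is none. What is left is the *core*. The union of the deleted caps is the *remainder*.

**Step 1: blocks.** Let $j_0=\lfloor d^{-1}\log_2n\rfloor$. If a dyadic cube of side $2^{-j_0}$ contains $p$ points of a first subsample, split it into $p+1$ equal parts according to $U$. These parts are the pieces of generation $j_0$.

For $j=j_0,\dots,0$, trim each piece of generation $j$, counting points of a fresh subsample. The nonempty cores are the *blocks* of generation $j$. If $j\ge1$, collect the remainders within each dyadic cube of side $2^{1-j}$ into as few groups of at most $2^d$ as possible. The unions of these groups are the pieces of generation $j-1$.

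The remaining steps are carried out for each generation $j$, which we suppress in the notation. Put
$$
N=2^{jd},\qquad H=2^{-j},\qquad a=H^s,\qquad \delta=N^{-\kappa}\le a,\qquad s_1=\min(s,1).
$$
Let $k_1\ge0$ be the least integer with $a2^{-k_1s}\le\delta$, and let $k_2=k_1+jd+1$. For $0\le k\le k_2$ define $u_k=2^{-\min(k,k_1)}$ and
$$
K_k=\min\Big\{N,\ \max\big\{Nu_k^d,\ (au_k^{s_1})^4\delta^{-8},\ \delta^{-2d/\beta}\big\}\Big\}. \tag{3.1}
$$
This sequence is nonincreasing, and $K_0=N$.

**Step 2: cells.** For each block $Q$ choose an Auerbach basis of $(\mathcal V,\|\cdot\|_Q)$. Its elements have norm one, and the coefficients of any $q$ are bounded by $\|q\|_Q$. Append the $d$ coordinates of $x$, rescaled so that the dyadic cube of side $H$ containing $Q$ becomes the unit cube. This gives a polynomial map $\Phi_Q:Q\to[-1,1]^{J+d}$.

The *cells* of level $0$ are the blocks. For $1\le k\le k_1$, the cells of level $k$ in $Q$ are the nonempty preimages under $\Phi_Q$ of half-open dyadic cubes of side $u_k$. For $k>k_1$, they are obtained by halving the cells of level $k-1$ according to $U'$.

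For a cell $c\subset Q$ of level $k$, let $x_c$ be the $x$-coordinate of a fixed point of $c$. Define the feature vector
$$
\psi_c(x)=\Big(\Big\{\Big(\frac{x-x_c}{Hu_k}\Big)^\alpha\Big\}_{|\alpha|<s},\ \frac{\Phi_Q(x)-\Phi_Q(x_c)}{u_k}\Big).
$$
It is bounded by a constant on $c$, and one of its entries is $1$.

**Step 3: sorting by the number of close pairs.** Let $G_{k_2}$ be the union of the blocks. For $k=k_2-1,\dots,1$ we split $G_{k+1}$ into $A_k$ and $G_k$. If $K_k=N$, put $A_k=\emptyset$ and $G_k=G_{k+1}$.

Otherwise call $k$ *active*, and let $i$ be the least integer with $2^{id}\ge K_k$. Within each dyadic cube of side $2^{-i}$, collect the blocks into as few groups of at most $2^{(j-i)d}$ as possible. The union of a group is a *box*. Trim $G_{k+1}\cap b$ for each box $b$. Here the count of a set $F$ is the number of level-$k$ cells $c$ such that $c\cap F$ contains at least two points of a fresh subsample. Let $A_k$ be the union of the cores and $G_k$ the union of the remainders.

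Finally put $A_0=G_1$. The sets $A_k$ partition the union of the blocks.

**Step 4: statistics.** For $g\in\mathcal M_0$ let $R_i=Y_i-g(X_i)$. For a cell $c$ and a set $F$ put
$$
S(c,F)=\sum_{i\ne i'\in\mathcal D:\ Z_i,Z_{i'}\in c\cap F}R_iR_{i'}\langle\psi_c(X_i),\psi_c(X_{i'})\rangle .
$$
Let $W_{0,Q}=1$. For active $k$, let $W_{k,Q}$ be the number of ordered pairs of distinct points of $\mathcal D'$ in $A_k\cap Q$ that share a level-$k$ cell. For $k$ zero or active, and $k\le l\le k_2$, define
$$
S_{k,l}(g)=K_l^{-1/2}\sum_{c\text{ of level }l}S(c,A_k),\qquad V_k(g)=K_k^{-1/2}\sum_QW_{k,Q}\,S(Q,Q).
$$

For active $k$, the *anchors* of a box $b$ are the points of $\mathcal D$ in $A_k\cap b$ that share their level-$k$ cell with another such point. Let $\Omega_b$ be the event that every cap of $A_k\cap b$ contains an anchor. On $\Omega_b$, Lemma A.1 gives for each $z\in A_k\cap b$ weights on the anchors of $b$ with
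$$
\sum_{i'}|\omega_{i'}(z)|\le3,\qquad \Big|q(z)-\sum_{i'}\omega_{i'}(z)q(Z_{i'})\Big|\le\frac{\|q\|}n\quad(q\in\mathcal V). \tag{3.2}
$$
We take the solution of least Euclidean norm. The comparison of residual variances is
$$
D_k(g)=\frac1{N\delta^2}\sum_bI(\Omega_b)\sum_{i\in\mathcal D':\,Z_i\in A_k\cap b}\Big\{R_i^2-\sum_{i'}\omega_{i'}(Z_i)R_{i'}^2\Big\}.
$$

Let $T_n(g)$ be the maximum of all these statistics over all generations. We reject if
$$
\inf_{g\in\mathcal M_0}T_n(g)>2(\log n)^{C_1},
$$
where $C_1$ is the constant of Lemma A.4.

# 4 Testing for additivity

Neumeyer and Van Keilegom (2008) list parametric, partially linear, single index and additive null hypotheses. A parametric family in $\mathcal H(s,L)$ that contains $0$ satisfies (C5) if it is the Lipschitz image, in supremum norm, of a bounded Euclidean set. The other three hypotheses are covered as follows.

**Corollary 4.1** *Assume (C1)–(C4) and $s>1/2$. Theorems 2.1 and 2.2 hold when $\mathcal M_0$ consists of the functions in $\mathcal H(s,L)$ of any one of the forms*
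$$
m_1(x_1)+\dots+m_d(x_d),\qquad \vartheta_1x_1+\dots+\vartheta_{d-1}x_{d-1}+g(x_d),\qquad g(\vartheta^\top x),
$$
*where in the last case $|\vartheta|=1$ and $g$ ranges over a fixed univariate Hölder ball of order $s$.*

Indeed, in each case the logarithm of the covering number is $O(t^{-1/s})$, by Theorem 2.7.1 of van der Vaart and Wellner (1996).

**Remark 4.2** For $s=2$ and $d=20$, the exponent for testing additivity is $1/8$ if $\beta\le5$. It is $\beta/(6\beta+10)$ if $5\le\beta\le35/4$, and $7/50$ if $\beta\ge35/4$. The classical exponent is $1/7$. For fixed $s$, the ratio $\kappa_\infty/\kappa_0$ tends to $4/3$ as $d\to\infty$.

# Appendix: Proofs

**Lemma A.1** *(i) Trimming stops after $O(\log n)$ deletions.*

*(ii) For $q\in\mathcal V$, either $\sup_G|q|\le\|q\|/n$, or $G$ has a cap on which $|q|\ge\frac13\sup_G|q|$.*

*(iii) If a finite subset of $G$ meets every cap of $G$, then weights satisfying (3.2) exist for every $z\in G$.*

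**Proof.** (i) The unit ball $\mathcal B(G)$ of $\|\cdot\|_G$ lies between the $\|\cdot\|$-balls of radii $1$ and $2n$. Let $G'$ result from deleting the cap defined by $q$. Then $\mathcal B(G')$ contains $\mathcal B(G)$ and $2q$. By convexity it contains $\frac74q+\frac18\mathcal B(G)$, which is disjoint from $\mathcal B(G)$ because $\|q\|_G\ge3/4$. Each deletion therefore multiplies the volume by at least $1+8^{-J}$.

(ii) If the first alternative fails, normalize so that $\sup_G|q|=1$. Then $\|q\|\le n$. An element of $\mathcal Q$ within $1/8$ of $q$ defines a cap on which $|q|>3/8$.

(iii) Let the points be $z_1,\dots,z_p$. By (ii), $|q(z)|\le\max\{3\max_i|q(z_i)|,\|q\|/n\}$. Extend the functional $(q(z_1),\dots,q(z_p),q)\mapsto q(z)$ to $\mathbb R^p\times\mathcal V$ by the Hahn–Banach theorem. Its first $p$ coefficients are the weights. $\square$

For a set $F$ put $B_l(F)=\sum_{c\text{ of level }l}\lambda(c\cap F)^2$.

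**Lemma A.2** *With probability tending to one, uniformly in $P$, Steps 1–3 produce sets with the following properties in all generations.*

*(a) There are $\preceq N$ blocks. Each has $\lambda(Q)\preceq1$, and each of its caps has $\lambda$-measure at least $\tau$. The set covered by no block of any generation has $\lambda$-measure $\preceq1$.*

*(b) Every cell has $O(1)$ children. For $k\le l\le k_1$, a cell of level $k$ contains $O((u_k/u_l)^d)$ cells of level $l$.*

*(c) $B_l(A_k)\preceq K_l$ for $l\ge k$.*

*(d) For active $k$ there are $\preceq K_k$ boxes. Each satisfies $\lambda(b)\preceq N/K_k$ and, given the construction, $\Pr(\Omega_b)\ge1/2$.*

**Proof.** Every count $\xi$ used above is Poisson or a sum of independent indicators. By Chernoff's bound,
$$
\xi\le2E\xi+\tau\quad\text{and}\quad E\xi\le2\xi+\tau
$$
except with probability $2e^{-\tau/2}$. Given the earlier subsamples, Lemma A.1(i) shows that at most $\exp(O(\log^2n))$ sets can occur in a round of trimming. Hence, with probability tending to one, these inequalities hold for all counts. Deleted caps then have expected count at most $7\tau$, and caps of cores have expected count at least $\tau$.

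(a) The initial pieces have measure at most $\tau+2$, and there are $O(2^{j_0d})$ of them. Every remainder has measure $O(\tau\log n)$, and so does every later piece. The numbers $M_j$ of pieces satisfy $M_{j-1}\le2^{(j-1)d}+2^{-d}M_j$. Thus $M_j\lesssim2^{jd}\log n$, and (a) follows.

(b) The first claim is clear. For the second, recall that $p$ polynomials of bounded degree in $d$ variables realize $O(p^d)$ sign patterns in $\{-,0,+\}^p$ [Pollack and Roy (1993)]. The level-$l$ cells inside a level-$k$ cell are determined by the signs of $O(u_k/u_l)$ such polynomials.

(c) A Poisson variable of mean $t$ is at least $2$ with probability $\gtrsim\min(1,t^2)$. As cells have measure $\preceq1$, a cap $F$ deleted at level $l$ has $B_l(F)\preceq1$. By the Cauchy–Schwarz inequality, the same holds for a union of $O(\log n)$ such caps. By (a) there are $\preceq K_l$ boxes, so $B_l(G_l)\preceq K_l$ for active $l$.

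This bound also holds if $K_l=N$, by (a). It holds for $l=k_2$ because $B_{k_2}(G_{k_2})\le N^{-1}B_{k_1}(G_{k_2})\preceq1$. For $l>k$ we have $A_k\subset G_l$, which proves the claim. For $l=k$, (b) gives $B_k(A_k)\lesssim B_{k+1}(A_k)\preceq K_{k+1}\le K_k$.

(d) The first two claims follow from (a). Also $\Pr(\Omega_b^c)\le|\mathcal Q|e^{-\tau}$. $\square$

**Lemma A.3** *For all $k$ we have $K_k\ge Nu_k^d$ and $K_k\gtrsim\delta^{-4}$. Moreover,*
$$
au_l^s\,K_l^{1/4}(Nu_l^d)^{-1/2}\lesssim\delta^2\qquad(0\le l\le k_1). \tag{A.1}
$$

**Proof.** The first claims follow from (3.1), since $au_k^{s_1}\gtrsim\delta$ and $N\ge\delta^{-4}$.

Substitute any of the four expressions in (3.1) for $K_l$. Because $d>4s$, the left side of (A.1) is then a decreasing power of $u_l$. It therefore suffices to check (A.1) at $u=(\delta/a)^{1/s}$, where it reads
$$
K\lesssim \delta^4(Nu^d)^2=N^4\delta^{4+2d/s}.
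$$
This inequality holds

- for $K=N$ if $\kappa\le\kappa_0$;
- for $K=Nu^d$ if $\kappa\le2s/(4s+d)$;
- for $K=\delta^{-2d/\beta}$ if $\kappa\le\bar\kappa$;
- for $K=(au^{s_1})^4\delta^{-8}$ if $Na^4u^{d+4s+2s'}\ge1$, which by (2.1) means $\kappa\le\kappa_\infty$.

Either $\kappa=\kappa_0$, or the last three conditions all hold. $\square$

In the next two lemmas we condition on a construction with the properties of Lemma A.2. Put $r=m-g$. The moment formula for Poisson processes gives
$$
E\,S(c,F)=\Big|\int_{c\cap F}r\psi_c\,d\lambda\Big|^2. \tag{A.2}
$$
Further, $E(R_i^2\mid Z_i)=r^2(X_i)+\sigma^2(X_i)$. On a box of an active level $k$, the function $\sigma^2$ differs from a Taylor polynomial of bounded norm by $O(K_k^{-\beta/d})=O(\delta^2)$. Hence (3.2) yields
$$
\Big|\sigma^2(z)-\sum_{i'}\omega_{i'}(z)\sigma^2(Z_{i'})\Big|\lesssim\delta^2. \tag{A.3}
$$

**Lemma A.4** *There is a constant $C_1$ with the following properties, uniformly under (C1)–(C4). With probability tending to one, every statistic of Step 4 is within $(\log n)^{C_1}$ of its mean, simultaneously for all $g\in\mathcal M_0$. If $g=m$, all means are at most $(\log n)^{C_1}$.*

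**Proof.** The second claim follows from (A.2), (A.3) and $\lambda(A_k)\preceq N$.

For the first, let $\xi_i(g)$ be independent processes with $|\xi_i(0)|\le F_i$ and $|\xi_i(g)-\xi_i(g')|\le F_i\|g-g'\|_\infty$. Symmetrization, Dudley's entropy bound [van der Vaart and Wellner (1996), Corollary 2.2.8] and (C5) give
$$
E\sup_g\Big|\sum_i\{\xi_i(g)-E\xi_i(g)\}\Big|\lesssim\Big(\sum_iEF_i^2\Big)^{1/2}.
$$
We apply this to the unnormalized statistics. To obtain $F_i$, replace each residual by $C(1+|Y|)$ and each coefficient by its absolute value. Conditional fourth moments of $Y$ are bounded.

- For $S_{k,l}$ the independent terms are indexed by cells. If $p_c$ is the number of points of $\mathcal D$ in $c\cap A_k$, then $EF_c^2\lesssim E[p_c^2(p_c-1)^2]\preceq\lambda(c\cap A_k)^2$. The sum is $\preceq K_l$.
- For $V_k$ they are indexed by blocks, and $EF_Q^2\preceq EW_{k,Q}^2\preceq EW_{k,Q}$. The sum is $\preceq K_k$.
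- For $D_k$ they are indexed by boxes, and $EF_b^2\lesssim(1+\lambda(b))^2$ by (3.2). The sum is $\preceq N^2/K_k\lesssim(N\delta^2)^2$.

Thus each normalized statistic has expected maximal deviation $\preceq1$. There are $O(\log^3n)$ statistics, so Markov's inequality completes the proof. $\square$

**Lemma A.5** *Suppose that at some $g\in\mathcal M_0$ all statistics have mean $\preceq1$. Then $\int_{A_k}r^2d\lambda\preceq N\delta^2$ for every $k$.*

**Proof.** Let $k$ be zero or active. Write
$$
\mu_c=\int_{c\cap A_k}r\psi_c\,d\lambda,\qquad \nu_Q=\int_Qr\psi_Q\,d\lambda.
$$
For cells of level $k$, put $w_c=1$ if $k=0$ and $w_c=\lambda(c\cap A_k)$ otherwise. Unless another level is indicated, sums over $c$ run over level $k$, and $Q$ is the block containing $c$. By Lemma A.2, both $\sum_cw_c^2$ and $\sum_cw_c\lambda(c\cap A_k)$ are $\preceq K_k$. By (A.2) and the assumption,
$$
\sum_{c\text{ of level }l}|\mu_c|^2\preceq K_l^{1/2}\quad(l\ge k),\qquad \sum_cw_c^2|\nu_Q|^2\preceq K_k^{1/2}. \tag{A.4}
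$$
Let $p_c$ be the Taylor polynomial of $r$ at $x_c$ of degree $\lceil s\rceil-1$. On a cell of level $l$ we have $|r-p_c|\lesssim au_l^s$.

*Size of $r$ on blocks.* Put $a_Q=\|p_Q\|_Q$. By Lemmas A.1(ii) and A.2(a), either $a_Q\lesssim1/n\le a$, or
$$
a_Q^2/9\le\int_Qp_Q^2\,d\lambda\le\Big|\int_Qrp_Q\,d\lambda\Big|+Ca\,a_Q\lambda(Q)\preceq a_Q(|\nu_Q|+a).
$$
In both cases $a_Q\preceq|\nu_Q|+a$. Since $K_k^{1/2}\lesssim K_k\delta^2\le K_ka^2$, we obtain
$$
\sum_cw_c^2(a+a_Q)^2\preceq K_ka^2. \tag{A.5}
$$

*A weighted bound.* We claim that
$$
I:=\sum_cw_c\int_{c\cap A_k}r^2\,d\lambda\preceq K_k\delta^2. \tag{A.6}
$$
Decompose one factor $r$ into $p_c$, the differences of successive Taylor polynomials at levels $k<l\le k_1$, and a remainder of size $O(\delta)$. The remainder contributes at most $I/2+C\delta^2\sum_cw_c\lambda(c\cap A_k)$.

On a cell $c'$ of level $l$, the difference between $p_{c'}$ and the polynomial of its parent is a linear combination of the entries of $\psi_{c'}$ with coefficients $O(au_l^s)$. By the Cauchy–Schwarz inequality, (A.4) and Lemma A.2(b), level $l$ contributes
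$$
\preceq au_l^sK_l^{1/4}\{K_k(u_k/u_l)^d\}^{1/2}\le K_k\,au_l^sK_l^{1/4}(Nu_l^d)^{-1/2}\lesssim K_k\delta^2.
$$
The last two inequalities use Lemma A.3. There are $O(\log n)$ levels.

It remains to treat $p_c$. Expand $p_Q$ in the Auerbach basis, and expand $p_c-p_Q$ around $x_c$ using $|\partial^\alpha(r-p_Q)(x_c)|\lesssim H^{s-|\alpha|}$. This gives
$$
p_c=r(x_c)+\langle e_c,\psi_c\rangle,\qquad |e_c|\lesssim(a+a_Q)u_k.
$$
In particular $|r-r(x_c)|\lesssim(a+a_Q)u_k^{s_1}$ on $c$. For active $k$, integration over $c\cap A_k$ shows that
$$
w_c|r(x_c)|\le|\mu_c|+Cw_c(a+a_Q)u_k^{s_1}.
$$
This also holds for $k=0$, since $|r(x_Q)|\le a_Q$. By (A.4) and (A.5),
$$
\sum_cw_c\Big|\int_{c\cap A_k}rp_c\,d\lambda\Big|\lesssim\sum_c|\mu_c|^2+u_k^{s_1}\sum_cw_c(a+a_Q)|\mu_c|\preceq K_k^{1/2}+au_k^{s_1}K_k^{3/4}.
$$
The first term is $\lesssim K_k\delta^2$. So is the second, by (3.1) for active $k$ and by (A.1) for $k=0$. This proves (A.6), which is the assertion for $k=0$.

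*Comparison of variances.* Let $k$ be active. A point in $c\cap A_k$ is an anchor with probability at most $w_c$. The expected sum of $r^2$ over all anchors is therefore at most $I$. From (3.2), (A.3) and $\Pr(\Omega_b)\ge1/2$ we get
$$
N\delta^2\,ED_k(g)\ge\frac12\int_{A_k}r^2d\lambda-3I\max_b\lambda(b)-C\delta^2\lambda(A_k).
$$
The assertion now follows from (A.6) and $\lambda(b)\preceq N/K_k$. $\square$

**Proof of Theorem 2.1(i).** Work on the events of Lemmas A.2 and A.4. Under the null hypothesis the test accepts, as is seen by taking $g=m$. Conversely, if it accepts, then at some $g\in\mathcal M_0$ all means are at most $4(\log n)^{C_1}$. Sum Lemma A.5 over levels and generations, and add the uncovered set. This gives
$$
\frac n{2\tau}\|m-g\|^2_{L^2(P)}\preceq1+\sum_{j\le j_0}2^{jd(1-2\kappa)}\lesssim n^{1-2\kappa}.
$$
Hence $\|m-g\|_{L^2(P)}\preceq n^{-\kappa}$. $\square$

For the lower bounds we put priors on the parameters and observe a Poisson sample. Its covariate intensity $\Lambda$ is random and has the same prior under both hypotheses. The design distribution is $P=\Lambda/|\Lambda|$, where $|\Lambda|$ is the total mass. Under the null prior, $m=0$.

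**Lemma A.6** *Let $\rho\to0$ and $n\rho^2\to\infty$, and fix $c>0$. Suppose that with prior probability tending to one the parameters are admissible, $2n\le|\Lambda|\lesssim n$, and the following holds under the alternative. There are at least $n$ disjoint sets of equal $\Lambda$-mass and total mass at least $cn$, on which $m$ takes the values $\rho\theta_z$. Given $\Lambda$ and these sets, the $\theta_z$ are independent and symmetric with $|\theta_z|\ge c$.*

*If the total variation distance between the two Poisson mixtures tends to zero, then the minimax risk at separation $c'\rho$ tends to one, for some $c'>0$.*

**Proof.** Fix $g$. On each set, $\rho\theta_z$ differs from the average of $g$ by at least $c\rho$ with probability at least $1/2$. By Hoeffding's inequality, this happens on at least a quarter of the sets, except with probability $e^{-n/8}$. By (C5), $\mathcal M_0$ has a $c\rho/2$-net of cardinality $\exp(O(\rho^{-2}))$. A union bound and Jensen's inequality show that $m$ is $c'\rho$-separated from $\mathcal M_0$ with probability tending to one.

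The Poisson sample contains at least $n$ points with probability tending to one. Any test can be applied to $n$ of them chosen at random, and the claim follows. $\square$

Fix a smooth function $0\le\varphi\le1$ that equals $1$ on $[-1/4,1/4]^d$ and is supported in $(-1/2,1/2)^d$. Below we take $\rho=\rho_0(\log n)^{-C_2}$ with $C_2$ large. The exponents hidden in $\preceq$ do not depend on $C_2$.

**Lemma A.7** *Theorem 2.1(ii) holds if $\kappa=\max\{\kappa_0,\bar\kappa\}$.*

**Proof.** In this case $\beta$ is finite. Let $\rho_0=n^{-\kappa}$. Divide $[0,1]^d$ into $K$ equal cubes, where
$$
K\asymp n^4\rho_0^{4+2d/s}=\min\{n,\rho_0^{-2d/\beta}\}.
$$
In the central half of each cube place a grid of $M$ sites with spacing $h\asymp\rho_0^{1/s}$. Put $t=2n/(KM)$, which tends to zero, and $\mu=Mt^2$. Then
$$
\mu\asymp(n^2\rho_0^{4+d/s})^{-1}\le1,\qquad K\mu^2\rho_0^4\asymp1 .
$$

Let $\theta$ follow the Gauss–Hermite quadrature law with $q$ nodes, where $q$ is even and so large that $\rho^{4q}=o(n^{-2})$. This law is symmetric, has no atom at zero, and shares its first $2q-1$ moments with $N(0,1)$. Put $\sigma_0=(1-\rho^2)^{1/2}$.

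The errors are standard normal, and $\sigma=1$ under the null. Independently and with equal probabilities, each cube has one of two types.

- In a *signal cube* every site has $\Lambda$-mass $t$. Under the alternative, $m(z)=\rho\theta_z$ and $\sigma(z)=\sigma_0$ at its sites, where the $\theta_z$ are independent copies of $\theta$.
- In a *masking cube* one uniformly chosen site has mass $1$ and the others have mass $t$. Here $m=0$ and $\sigma=1$.

We realize $m$ by the bumps $\rho\theta_z\varphi((x-z)/h)$. We realize $1-\sigma$ by one rescaled copy of $(1-\sigma_0)\varphi$ in each signal cube. Both functions are admissible, since $\rho h^{-s}\to0$ and $\rho^2K^{\beta/d}\to0$.

Consider one cube. Given its design, let $p$ be the posterior probability of the signal type. Let $\chi$ be the chi-square divergence of the responses under that type from independent $N(0,1)$ responses. The chi-square divergence for the cube is
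$$
E(p^2\chi)=\tfrac12E_{\rm sig}(p\chi),
$$
where $E_{\rm sig}$ refers to the design of a signal cube.

By Mehler's formula, the likelihood ratios of $N(\rho\theta,\sigma_0^2)$ and $N(\rho\theta',\sigma_0^2)$ with respect to $N(0,1)$ have inner product $1+\zeta$, where
$$
\zeta=\sum_{k\ge1}\rho^{2k}\mathrm{He}_k(\theta)\mathrm{He}_k(\theta')/k! .
$$
The normalized Hermite polynomials $\mathrm{He}_k/\sqrt{k!}$ are uniformly bounded on compact sets. For independent $\theta,\theta'$ we thus have $|\zeta|\lesssim\rho^2$ and $0\le E\zeta\lesssim\rho^{4q}$. With site counts $k_z$, we have $1+\chi=\prod_zE(1+\zeta)^{k_z}$. Therefore
$$
E_{\rm sig}\chi=(Ee^{t\zeta})^M-1\lesssim\mu\rho^4+(nK)^{-1}.
$$
Designs with all $k_z\le1$ contribute at most $\exp(MtE\zeta)-1\lesssim(nK)^{-1}$ to this expectation.

If some $k_z\ge2$, the design likelihood ratio of the masking type to the signal type is
$$
M^{-1}\sum_ze^{t-1}t^{-k_z}\ge(e\mu)^{-1},
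$$
so that $p\le e\mu$. Altogether,
$$
K\,E(p^2\chi)\lesssim K\mu^2\rho^4+n^{-1}\to0. \tag{A.7}
$$
The cubes are independent, so Lemma A.6 applies. $\square$

**Proof of Theorem 2.2.** Here $\kappa=\kappa_0$. Use the preceding construction, in which now $K\asymp n$, and change only the variances. Under the alternative let $\sigma\equiv\sigma_0$. Under the null let $\sigma=1$ at the sites of signal cubes and $\sigma=\sigma_0$ in masking cubes.

Given the design of a cube, let $f$ and $f_0$ be the product normal densities with variances $1$ and $\sigma_0^2$. The null density is $pf+(1-p)f_0$, and the difference between the alternative and null densities is unchanged. If the cube has at most $\log n$ observations, all with $|Y_i|\le\log n$, then $f_0\ge f/2$. The complementary event has probability $o(1/n)$ under both mixtures. The squared Hellinger distance per cube is therefore at most $2E(p^2\chi)+o(1/n)$. Now apply (A.7) and Lemma A.6. $\square$

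When $\sigma$ is constant, heavy atoms would reveal it. We replace each by two close parallel layers on which $m$ takes opposite values. The next lemma shows that the design hardly reveals which points lie on the same layer.

**Lemma A.8** *Let $d\ge5$, $2\le k\le d$ and $0<\eta\le1$. Let $\Gamma\sim N(0,I_d)$, let $\xi_1,\dots,\xi_k$ be uniform on $[0,1]^{d-1}$, and let $\theta_1,\dots,\theta_k$ be uniform signs, all independent. Put*
$$
t_i=\langle\Gamma,(1,\xi_i)\rangle+\eta\theta_i. \tag{A.8}
$$
*Let $\Sigma$ be the Gram matrix of the vectors $(1,\xi_i)$. Put $\Delta=\eta^2\|\Sigma^{-1}\|$ and $\gamma=4/(d-1)$. Then:*

*(i) $\Pr(\Delta>y)\lesssim(\eta/\sqrt y)^{d+1-k}$ for $y>0$;*

*(ii) the density of $(t,\xi)$ is at least $e^{-k\Delta/2}$ times its density for $\eta=0$;*

*(iii) if $|S|\ge2$ and $\theta_S=\prod_{i\in S}\theta_i$, then $E\{E(\theta_S\mid t,\xi)^2\}\lesssim\eta^{\gamma(d+1-k)}\log(2/\eta)$.*

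**Proof.** (i) The trace of $\Sigma^{-1}$ is the sum of the inverse squared distances of each $(1,\xi_i)$ from the span of the others. If such a distance is at most $x\le1/2$, then $\xi_i$ lies within $O(x)$ of the affine hull of the other points. That hull has codimension $d+1-k$ in $\mathbb R^{d-1}$, so this event has probability $O(x^{d+1-k})$.

(ii) Given $\xi$, let $\mathcal L_\theta$ be the likelihood ratio of $N(\eta\theta,\Sigma)$ to $N(0,\Sigma)$. Put $F_S=2^{-k}\sum_\theta\theta_S\mathcal L_\theta$. Jensen's inequality gives $F_\emptyset\ge e^{-k\Delta/2}$.

(iii) We have $E(\theta_S\mid t,\xi)=F_S/F_\emptyset$. Given $\xi$, its second moment is
$$
\int\frac{F_S^2}{F_\emptyset}\,dN(0,\Sigma)\le e^{k\Delta/2}\,4^{-k}\sum_{\theta,\theta'}\theta_S\theta'_S\exp(\eta^2\theta^\top\Sigma^{-1}\theta').
$$
Since $|S|\ge2$, the constant and linear terms of the exponential cancel. The second moment is therefore $\lesssim\min(1,\Delta^2)$. Put $p=\gamma(d+1-k)\le\min(4,d+1-k)$. By (i),
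$$
E\min(1,\Delta^2)\lesssim\eta^4+\eta^p\int_{\eta^2}^1y^{1-p/2}dy\lesssim\eta^p\log(2/\eta).\qquad\square
$$

**Lemma A.9** *Theorem 2.1(ii) holds for $\beta=\infty$.*

**Proof.** Let $\rho_0=n^{-\kappa_\infty}$. Under the alternative, $\sigma=1$, the errors are standard normal, and $m=\pm\rho$ on the support of the design. Under the null, $Y$ is independent of $X$ with law $\frac12N(\rho,1)+\frac12N(-\rho,1)$, which is admissible.

Relative to this law, $N(\pm\rho,1)$ has density $1\pm\tanh(\rho y)$. Under the null, $E\tanh(\rho Y)=0$ and $v:=E\tanh^2(\rho Y)\le2\rho^2$. If $k$ observations share one uniform sign, their chi-square divergence from the null is the sum of $v^{|S|}$ over the nonempty subsets $S\subset\{1,\dots,k\}$ of even size. For $k$ Poisson with mean $t$, this has expectation $\cosh(tv)-1$.

*The case $s\le1$.* Take a grid of $M\asymp\rho_0^{-d/s}$ atoms of mass $2n/M$, carrying bumps of height $\rho$ with independent signs. The sum of the divergences is $\lesssim n^2\rho^4/M\to0$, so Lemma A.6 applies.

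*The case $s>1$: the prior.* Now $d\ge5$. Divide $[0,1]^d$ into $H^{-d}\asymp n$ cubes of side $H$, with $H^{-d}\ge4n$. Choose a negative power $u$ of $2$ with $(Hu)^s\asymp\rho_0$, and put $\eta=u^{s-1}$. By (2.1), $u$ is polynomially small and
$$
n\rho_0^4u^d\eta^2\asymp1. \tag{A.9}
$$
At the centre of each cube place a cubic grid of $u^{-d}$ sites with spacing $h=Hu/8$. For $\ell\in\{1,2,4,\dots,1/u\}$ put
$$
\eta_\ell=\ell^{1-s}\ge\eta,\qquad \lambda_\ell=u^{d/2}\eta_\ell^{-2}.
$$
Since $d>4s$, we have $\lambda_\ell\le u\le\eta_\ell^\gamma$, with $\gamma$ as in Lemma A.8.

The cubes receive independent types. For every site $z$ of the cube and every $\ell$, type $(z,\ell)$ has probability $\eta^2u^d$. In that type $z$ is the *masking site*, and all other sites at supremum distance less than $\ell h$ from $z$ are removed. With the remaining probability, which tends to one, there is no masking site. Sites that are neither masking nor removed are *ordinary*. Ordinary sites have mass $u^d$, and the masking site has mass $\lambda_\ell$.

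Each site $z$ draws its own $\Gamma\sim N(0,I_d)$ and its own uniform sign $\zeta$. Given $\Gamma$, its design points have the form $z+(h/\log n)(t_i,\xi_i)$. They are generated by (A.8), with layer parameter $0$ at ordinary sites and $\eta_\ell$ at the masking site.

Under the alternative, an ordinary site carries the bump $\rho\zeta\varphi((x-z)/h)$. With $(t,\xi)=(\log n)(x-z)/h$, the masking site carries
$$
\rho\,\zeta\,\eta_\ell^{-1}\{t-\langle\Gamma,(1,\xi)\rangle\}\,\varphi\Big(\frac{x-z}{\ell h}\Big).
$$
The supports of all bumps are disjoint.

With probability tending to one, every $|\Gamma|$ is at most $(\log n)/(8\sqrt d)$. Then all design points lie within supremum distance $h/4$ of their sites. Thus $m=\rho\zeta$ at ordinary points and $m=\rho\zeta\theta_i$ at masking points. The masking bump has size $\preceq\rho\ell^s$ at scale $\ell h$. So the Hölder norm of $m$ is $\preceq\rho h^{-s}$, which tends to zero for $C_2$ large.

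By Lemma A.6, it suffices to bound the divergence in the experiment with these response means, unrestricted $\Gamma$, and observed site labels.

*The divergence for one cube.* Let $\chi$ be the chi-square divergence of the responses given the type and the design. It satisfies $1+\chi=\prod_z(1+\chi_z)$. At ordinary sites $\chi_z$ is the sum described above. At the masking site,
$$
\chi_z=\sum_{S\ne\emptyset,\ |S|\text{ even}}v^{|S|}E(\theta_S\mid t,\xi)^2.
$$
If $k$ observations are involved, each of $\chi_z$ and $\chi$ is at most $2^kv^2$.

Let $\mathcal E$ be the event that there is no masking site, one site has exactly two points, and all others have at most one. On $\mathcal E$ we have $\chi=v^2$. The likelihood ratio of the cube is the average of the likelihood ratios given the type, weighted by the posterior given the design. Split this average according to $\mathcal E$ and apply the Cauchy–Schwarz inequality. The divergence of the cube is then at most
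$$
2E(\chi;\mathcal E^c)+2v^2E\{\Pr(\mathcal E\mid\text{design});\mathcal E\}. \tag{A.10}
$$

Consider the first term. By Lemma A.8(iii) and $\lambda_\ell\le\eta_\ell^\gamma$, a masking site satisfies
$$
E\chi_z\preceq\rho^4\sum_{k\ge2}\frac{(2\lambda_\ell)^k}{k!}\,\eta_\ell^{\gamma(d+1-k)_+}\lesssim\rho^4\lambda_\ell^2\eta_\ell^4=\rho^4u^d.
$$
The ordinary sites together contribute a factor of at most $\cosh(u^dv)^{u^{-d}}=1+O(\rho^4u^d)$ to $E(1+\chi)$. A masking site is present with probability $\preceq\eta^2$. These types therefore contribute $\preceq\rho^4u^d\eta^2$.

Without a masking site, the total count $k$ is Poisson with mean one. Outside $\mathcal E$, $\chi$ vanishes unless one site has at least three points or two sites have at least two. Given $k$, this has probability at most $k^4u^{2d}$. The contribution is $\lesssim\rho^4u^{2d}\le\rho^4u^d\eta^2$.

For the second term of (A.10), let $z$ be the site with two points. Let $\ell$ be the largest admissible value such that no other occupied site is at distance less than $\ell h$ from $z$. If $\ell<1/u$, another site within distance $2\ell h$ is occupied. Hence $\mathcal E$ occurs with a given $\ell$ with probability $\lesssim u^d(\ell u)^d$.

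Form $\Delta$ from the two points at $z$, with parameter $\eta_\ell$. Given the counts, $\Pr(\Delta>1)\lesssim\eta_\ell^{d-1}\le\eta_\ell^4$ by Lemma A.8(i). If $\Delta\le1$, Lemma A.8(ii) shows that the posterior odds of type $(z,\ell)$ against the type without a masking site are at least
$$
\eta^2u^d\cdot e^{-1}(\lambda_\ell/u^d)^2\cdot e^{-1}=e^{-2}\eta^2\eta_\ell^{-4}.
$$
The three factors come from the prior, the counts and the positions. Since $\eta_\ell=\eta(\ell u)^{1-s}$, it follows that
$$
E\{\Pr(\mathcal E\mid\text{design});\mathcal E\}\lesssim\sum_\ell u^d(\ell u)^d\frac{\eta_\ell^4}{\eta^2}=u^d\eta^2\sum_\ell(\ell u)^{d-4(s-1)}\lesssim u^d\eta^2 .
$$
Thus (A.10) is $\preceq\rho^4u^d\eta^2$. By (A.9), its sum over the independent cubes tends to zero for $C_2$ large. $\square$

**Proof of Theorem 2.1(ii).** Constant variance functions satisfy (C3) for every $\beta$. Lemma A.9 therefore covers the case $\kappa=\kappa_\infty$, and Lemma A.7 covers the remaining case. $\square$
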